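# Proper Learning of Bayesian Networks in KL Divergence Needs $n^{3/2-o(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the sample complexity of properly learning bounded in-degree Bayesian networks on $n$ binary variables in KL divergence. For every in-degree $d\ge2$, reaching error $\varepsilon$ requires $n^{3/2-o(1)}/\varepsilon$ samples. Earlier lower bounds were nearly linear in $n$, and nearly linear sample sizes suffice for trees, for known graphs, and for improper learners. An upper bound of $\tilde O(n^{3/2}/\varepsilon)$ shows that our exponent is exact.

## 1 Introduction

Learning a sparse Bayesian network from data is a basic problem in unsupervised learning, and its sample complexity has been studied since the 1990s [11, 12, 13]. We address a question that this literature leaves open: *is a sample size nearly linear in the number of parameters enough to find a sparse network that is close to the truth in Kullback–Leibler (KL) divergence?*

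Let $\mathcal B_{n,d}$ be the set of distributions on $\{0,1\}^n$ of the form
$$Q(x)=\prod_{i=1}^n Q(x_i\mid x_{\mathrm{pa}(i)}),$$
where the parent sets $\mathrm{pa}(i)$ have size at most $d$ and form a directed acyclic graph. A learner receives $m$ independent samples from an unknown $P\in\mathcal B_{n,d}$ and returns a distribution $Q$. Its loss is
$$\mathrm{KL}(P\|Q)=\sum_xP(x)\log\frac{P(x)}{Q(x)},$$
with natural logarithms. The learner is *proper* if $Q\in\mathcal B_{n,d}$. Let $m_d(n,\varepsilon)$ be the least $m$ for which some proper learner has loss at most $\varepsilon$ with probability at least $1/2$ for every $P\in\mathcal B_{n,d}$. Running time is unrestricted, $d$ is a constant, and $\tilde O$ hides powers of $\log(n/\varepsilon)$.

**Nearly linear bounds.** Such a network has $O(n)$ parameters, which suggests that $m_d(n,\varepsilon)=\tilde O(n/\varepsilon)$. Several neighbouring problems do behave this way.

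- The bound holds when the graph is known, and for $d=1$ by the Chow–Liu algorithm [7]. Choo et al. [10] obtain it for polytrees with a known skeleton.
- In total variation distance, $\tilde O(n/\varepsilon^2)$ samples suffice for every fixed $d$, even with an unknown graph [8].
- In KL divergence, Bhattacharyya et al. [6, Theorem 3.12] achieve $\tilde O(n/\varepsilon)$ for every fixed $d$ with an unknown graph. Their learner is improper: it outputs a mixture of networks.

**Proper learning with an unknown graph.** For $d\ge2$ the known bounds are far apart. Maximizing a sum of estimated mutual informations takes $\tilde O(n^2/\varepsilon^2)$ samples (see [6]), and the standard conversion from Hellinger distance to KL divergence gives $\tilde O(n^2/\varepsilon)$. To our knowledge, the best lower bounds are of order $n/\varepsilon$ up to logarithms [7, 8].

We show that the parameter count gives the wrong answer.

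**Theorem 1 (Main theorem, informal).** *For every $d\ge2$ there is $\varepsilon_d>0$ such that, for $n^{-O(1)}\le\varepsilon\le\varepsilon_d$,*
$$m_d(n,\varepsilon)=\frac{n^{3/2\pm o(1)}}{\varepsilon}.$$

Our main contribution is the lower bound, stated in full as Theorem 2. It holds even if the target has in-degree $2$ and the learner may use any larger constant in-degree. Section 4 shows that the exponent cannot be raised.

**Remark 1.** The lower bound is information-theoretic and uses no complexity assumption. It is asymptotic: the constants behind the $o(1)$ are very large. The hard networks contain deterministic nodes, as the class $\mathcal B_{n,d}$ and the upper bounds above allow.

Together with [6], Theorem 1 separates proper from improper learning of Bayesian networks by a factor $n^{1/2-o(1)}$. In particular, no score-based or constraint-based method that returns a single network of bounded in-degree can attain the minimax KL rate.

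## 2 Analysis sketch

Our targets are indexed by a string $b$ of $N$ bits. With small probability $\theta$ a sample is *rare*. It then reveals a random index $c$ and the bit $b_c$, and nothing else about $b$. Suppose that a network built on a wrong guess for $b_c$ loses $t$ nats on this event. Taking $\theta\asymp N/m$ leaves most bits unseen, so the loss is of order $Nt/m$. A mixture can hedge between the two guesses, and we will show that a single network cannot. We need $N\approx n$ and $t\approx\sqrt n$, which raises three difficulties.

First, each of the $N$ bits must change the cost of the graph by $\sqrt n$, although there are only about $N$ nodes. We use an integer version of Kashin's representation [15, 17].

**Lemma 1.** *Let $k\ge4$ be a power of $4$ and $\tau=2\sqrt k$. There are an even integer $\kappa$ with $\tau\le\kappa=O(k\log^{3/2}k)$, a map $\mathrm{enc}:\{0,1\}^k\to\{0,1\}^{3\kappa}$, and sets $J_1,\dots,J_k\subset[3\kappa]$ of size $\kappa$ such that, for all $b$ and $a$,*
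$$\sum_{j\in J_a}\mathrm{enc}(b)_j=\frac{\kappa-\tau}{2}+\tau b_a .$$

Second, every node is observed, so the encoded bits cannot be stored in the values of nodes. We store them in the directions of edges. If $x^0,x^1$ are random bits subject to $x^0\oplus x^1=z$, then either one can be drawn before $z$ and the other computed afterwards. The joint law is the same in both cases.

Third, to realize a saving of $t$ in this way, the network must consult $b_c$ in $t$ separate places. There is no room for $t$ copies of every bit. We instead read it along disjoint lines of a low-degree extension [1, 4], as in batch codes [14]. We multiply the hidden values by masking them with random polynomials, as in secure multiparty computation [5]. The underlying count of free bits resembles the comparison of rank with acyclic subgraphs in index coding [2].

The following definition isolates the object that these ideas produce. Let $C$ be the set of binary strings of length $\log_2N$. A *context* is a pair $\xi=(c,e)\in C\times\{0,1\}$.

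**Definition.** A *generator* of size $S$ and locality $w$ has at most $S$ binary variables, with the following structure.

- The bits of the context are variables. Some of the other variables are partitioned into *groups* of size one or two.
- Each variable has a *neighbourhood* of at most $w$ variables, which includes its group partner if it has one.
- Each context declares some group variables *live*. A Boolean circuit of size at most $S$ computes from the context which ones are live.

For each $b\in\{0,1\}^C$ there is a program $\Pi_b$, which designates one variable of every group as its *source*. On input $\xi$, it sets the live sources to independent uniform bits and the other sources to $0$. It then computes the remaining variables one at a time, each as a Boolean function of neighbours that are already set. The sources, the order and the functions may depend on $b$, but not on $\xi$.

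The generator is *$(d,t)$-hard* if it has three properties.

- **(G1)** On input $(c,e)$, all programs $\Pi_b$ with $b_c=e$ produce the same joint law $R_{c,e}$ of all the variables.
- **(G2)** Under each $R_\xi$, the joint law of any group and any $d$ other groups is invariant under flipping all live variables of the first group.
- **(G3)** Choose any one variable from each group, and let $\ell_{\xi}$ count the chosen variables that are live in $\xi$. Then for every $c$,
$$\ell_{c,0}+\ell_{c,1}\ge H_2(R_{c,0})+H_2(R_{c,1})+t,$$
where $H_2$ is entropy in bits.

The lower bound is proved in three steps.

1. Construct a hard generator of nearly linear size with $t=\sqrt N$ (Lemma 2).
2. Turn it into networks of in-degree $2$ that force the learner to place a member of each group early in its ordering (Lemmas 3 and 4).
3. Show that any network so ordered loses $\Omega(t)$ on one of the contexts $(c,0)$ and $(c,1)$, for every $c$ (Lemma 5).

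**Lemma 2.** *Let $d\ge2$, and let $\mu\ge2$ be a power of two. There are constants $k$ and $w$ such that, for all large $L$ and $N=k^L$, there is a $(d,\sqrt N)$-hard generator of locality $w$ and size at most $N^{1+3/\mu}$.*

Lemmas 1 and 2 are proved in Appendices A and B.

## 3 Analysis

Fix a $(d,t)$-hard generator and $\theta\in(0,1)$, and let $D=d+2$. By adding singleton groups that are never live, we may assume that the number of groups is a power of $D$. We build a network $P_b$ that runs $\Pi_b$ when a flag $Z$ equals $1$, and constrains the learner's ordering when $Z=0$. All circuits have fan-in at most two, and every gate is a node.

**Context nodes.** Let $Z\sim\mathrm{Bernoulli}(\theta)$. Each bit of $c$ is uniform if $Z=1$ and is $0$ otherwise. A circuit computes the indicators $I_{c'}=Z\wedge[c=c']$ for $c'\in C$, the values $b_{c'}I_{c'}$, and their OR, which is $e$. For each group variable $x$, a further circuit computes the control bit $[Z=0\text{ or }x\text{ is live in }(c,e)]$.

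**Sources.** Each source of $\Pi_b$ is uniform if its control bit is $1$, and is $0$ otherwise.

**Tree nodes.** Take a complete $D$-ary tree whose leaves are the groups. A leaf passes up its source. Each internal vertex is a gadget with inputs $r_1,\dots,r_D$ and the following nodes.

- For each ordered pair $a\ne a'$, a node $n_{aa'}$. It is $0$ if $Z=1$. Otherwise it is $r_a$, flipped with probability $1/3$.
- The values $n_{aa'}\oplus n_{a'a}$ for all unordered pairs, and a chain of AND gates computing their conjunction.
- An output, which is uniform if the conjunction is $1$ and is $0$ otherwise.

Let $Y$ be the output at the root. All tree nodes are $0$ when $Z=1$.

**Shadows and late nodes.** Each variable $x$ of the generator gets two *rails* $x^+,x^-$. They will equal $x,\neg x$ when $Z=1$, and both will equal $Y$ when $Z=0$. For a context bit or group variable $x$, we create the *shadows* $Z\wedge x$ and $Z\wedge\neg x$, and the rails are their ORs with $Y$.

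For every subset of every neighbourhood, and every Boolean function $f$ on that subset, we add a circuit of AND and OR gates that computes $f$ from the rails. It uses $Y$ and $Y\vee Z$ as the constants $0$ and $1$. These circuits do not depend on $b$.

Now suppose that $\Pi_b$ computes $x$ by the function $f$.

- If $x$ belongs to no group, its rails copy the outputs of the circuits for $f$ and $\neg f$.
- If $x$ is the partner of a source $x'$, we set $x=x'\oplus\delta$. Here $\delta$ is one further shadow of the group, equal to the AND of $Z$ with the output of the circuit for $f\oplus x'$.

The rails, the gates of these circuits and the node $Y\vee Z$ are called *late*.

**Lemma 3.** *The networks $P_b$ have in-degree at most $2$ and share a set of $O_{d,w}(S+N)$ nodes. Moreover,*
$$P_b=(1-\theta)P_0+\frac\theta N\sum_{c\in C}P_{c,b_c},\tag{1}$$
*where the distributions $P_0$ and $P_{c,e}$ do not depend on $b$ and have disjoint supports, and $H_2(P_{c,e})=H_2(R_{c,e})$.*

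*Proof.* The size and in-degree follow from the construction. For a topological order, list the context nodes, the sources and the tree nodes. Then follow $\Pi_b$, listing each circuit when it is first used and listing shadows and rails as soon as their inputs are available. The unused circuits feed no other nodes and can come last.

The context nodes are functions of $(Z,c,e)$ that do not depend on $b$, because $b_{c'}I_{c'}=eI_{c'}$. When $Z=0$, all shadows vanish, the members of each group equal one uniform bit, and all late nodes equal $Y$. This law $P_0$ does not depend on which members are sources.

When $Z=1$, the network runs $\Pi_b$ on $(c,b_c)$. Every node is then a fixed function of the variables of the generator. In particular, $\delta$ is the XOR of its group. Property (G1) completes the proof. ∎

Call an ordering of the nodes *good* if every group has a member that precedes all late nodes. Gadgets that constrain the learner's graph also appear in NP-hardness proofs [9]. We need one with a penalty that does not decay with $n$.

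**Lemma 4.** *There is $\lambda_d>0$, depending only on $d$, such that the following holds. If $Q$ has in-degree at most $d$ and a topological order that is not good, then $\mathrm{TV}(P_0,Q)\ge\lambda_d$.*

*Proof.* Under $P_0$ the nonconstant nodes fall into *classes* of identical copies. Each group is a class, $Y$ and the late nodes form a class, and every other tree node is a class by itself. Order the classes by their first members. If the inputs of every gadget preceded its output, the order would be good. Hence in some gadget the last input class, say that of $r_a$, comes after the output class. Let $u$ be its first member.

For $a'\ne a$, consider the set consisting of the class of $r_{a'}$ and the nodes $n_{aa'},n_{a'a}$. These $d+1$ sets are disjoint, so one of them contains no parent of $u$. Fix this $a'$, and let $u'$ be the first member of the class of $r_{a'}$.

Let $V$ consist of the parents of $u$, the first members of the other $d$ input classes, and the first member of the output class. Then $|V|\le2d+1$, and all of $V\cup\{u'\}$ precedes $u$. Thus $u$ and $u'$ are independent given $V$ under $Q$. Listing the values of $(u,u',V)$, we have
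$$Q(1,1,x)\,Q(0,0,x)=Q(1,0,x)\,Q(0,1,x)\quad\text{for all }x.\tag{2}$$

Now consider $P_0$ and an $x$ in which the output is $1$. The subtrees below the inputs are independent, and the rest of the tree depends on them only through the output. An output of $1$ forces all XOR and AND nodes of the gadget to be $1$. So the gadget contributes one factor for each unordered pair of inputs.

The only factor involving both $u$ and $u'$ is $\Pr(n_{aa'}\ne n_{a'a}\mid r_a,r_{a'})$. It equals $4/9$ if $r_a=r_{a'}$ and $5/9$ otherwise. Therefore
$$P_0(1,1,x)\,P_0(0,0,x)=\tfrac{16}{25}\,P_0(1,0,x)\,P_0(0,1,x).\tag{3}$$

It remains to find such an $x$ for which these probabilities are not small. Let $\mathcal E$ be the event that the output is $1$ and that the conjunctions in the gadgets producing $r_a$ and $r_{a'}$, if there are any, equal $1$. Then $P_0(\mathcal E)\ge\frac12(4/9)^{3\binom D2}$.

Within $\mathcal E$, changing the values of the two input classes changes only the $2(D-1)$ factors of their noisy copies, each by at most a factor of $2$. Summing over configurations and using the pigeonhole principle, we find an $x$ with output $1$ for which all four probabilities in (3) are at least $p=4^{-D}2^{-2d-1}P_0(\mathcal E)$.

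For this $x$, the two sides of (2) differ by at least $9p^2/25$ under $P_0$. Their difference changes by at most $4\,\mathrm{TV}(P_0,Q)$ when $P_0$ is replaced by $Q$. We may take $\lambda_d=p^2/12$. ∎

**Lemma 5.** *If $Q$ has in-degree at most $d$ and a good topological order, then for every $c$,*
$$\mathrm{KL}(P_{c,0}\|Q)+\mathrm{KL}(P_{c,1}\|Q)\ge t\log2 .$$

*Proof.* Choose the first member of each group, and define $\ell_\xi$ as in (G3). For a context $\xi$,
$$\mathrm{KL}(P_\xi\|Q)=\sum_u\mathbb E_{P_\xi}\log\frac1{Q(x_u\mid x_{\mathrm{pa}(u)})}-H_2(P_\xi)\log 2,\tag{4}$$
and every term of the sum is nonnegative.

Consider a group whose first member is live in $\xi$. Under $P_\xi$, its members and shadows are affine functions of the group. So flipping the live members either always or never changes a given one of these nodes. Let $u$ be the earliest one that changes. It comes no later than the first member, and hence before all late nodes.

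Each parent of $u$ is therefore constant under $P_\xi$, or an unchanged node of the same group, or a function of one other group. By (G2), $u$ is uniform given its parents, so its term in (4) is at least $\log2$. Different groups give different nodes $u$. Hence $\mathrm{KL}(P_\xi\|Q)\ge(\ell_\xi-H_2(R_\xi))\log2$, and (G3) finishes the proof. ∎

These lemmas give the lower bound.

**Theorem 2.** *For every $d\ge2$ there is $\varepsilon_d>0$ such that the following holds for every $\eta>0$ and all $n\ge n_0(d,\eta)$. Let $\exp(-n^{1/3})\le\varepsilon\le\varepsilon_d$. Suppose that a possibly randomized learner, given $m$ samples from any $P\in\mathcal B_{n,2}$, returns $Q\in\mathcal B_{n,d}$ with $\mathrm{KL}(P\|Q)\le\varepsilon$ with probability at least $1/2$. Then*
$$m\ge\frac{n^{3/2-\eta}}{\varepsilon}.$$

*Proof.* Choose a power of two $\mu\ge16$ with $\frac{3}{2(1+4/\mu)}>\frac32-\eta$. Apply Lemma 2 with the largest $N=k^L$ such that $N^{1+4/\mu}\le n$. Set
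$$t=\sqrt N,\qquad\theta=100\varepsilon/t,\qquad\varepsilon_d=\lambda_d^2/4 .$$
For large $n$, the networks of Lemma 3 have at most $n$ nodes, and we pad them with constant nodes. Since $t=\Omega(n^{2/5})$, we also have $\theta\le\lambda_d/2$ and $1+\log(N/\theta)\le t/48$.

Given the output $Q$, let $\hat b_c$ be a value of $e$ minimizing $\mathrm{KL}(P_{c,e}\|Q)$. Let $\mathrm{err}$ be the number of indices with $\hat b_c\ne b_c$. We claim that $\mathrm{KL}(P_b\|Q)\le\varepsilon$ implies $\mathrm{err}<N/8$.

If the order of $Q$ were not good, Lemma 4 and Pinsker's inequality would give $\mathrm{KL}(P_b\|Q)\ge2(\lambda_d-\theta)^2>\varepsilon$. So the order is good, and Lemma 5 gives $\mathrm{KL}(P_{c,b_c}\|Q)\ge t/3$ at each wrongly guessed index. If $\mathrm{err}\ge N/8$, the disjoint supports in (1) yield
$$
\begin{aligned}
\mathrm{KL}(P_b\|Q)&\ge(1-\theta)\log(1-\theta)+\frac\theta N\sum_c\Big(\mathrm{KL}(P_{c,b_c}\|Q)-\log\frac N\theta\Big)\\
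&\ge\theta\Big(\frac t{24}-\frac t{48}\Big)>\varepsilon .
\end{aligned}
$$
This proves the claim.

Now draw $b$ uniformly, and suppose that $m\le N/(8\theta)$. By Markov's inequality, with probability at least $3/4$ there are at most $N/2$ samples with $Z=1$. By (1), given the samples, the bits $b_c$ at unseen indices are independent and uniform. If there are at least $N/2$ of them, Hoeffding's inequality bounds the probability of $\mathrm{err}<N/8$ by $e^{-N/16}$.

The learner thus succeeds with probability at most $1/4+e^{-N/16}<1/2$, a contradiction. Hence $m>N^{3/2}/(800\varepsilon)$, and the theorem follows from $N\ge n^{1/(1+4/\mu)}/k$. ∎

## 4 Upper bound

We now show that maximum likelihood over a grid attains the exponent $3/2$. The proof combines the usual Hellinger analysis of maximum likelihood [19] with the sampling argument used for margin bounds by Schapire et al. [18].

**Theorem 3.** *There is a proper learner whose loss on every $P\in\mathcal B_{n,d}$ is $O_d\big(n^{3/2}\log^{5/2}(4mn)/m\big)$ with probability at least $9/10$.*

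*Proof.* Let $\gamma=1/(4mn)$ and $\Lambda=\log(1/\gamma)$. Let $\mathcal Q\subset\mathcal B_{n,d}$ consist of the networks with conditional probabilities in $\{\gamma,2\gamma,\dots,1-\gamma\}$. For $Q\in\mathcal Q$, the function $-\log Q$ is a sum of $n$ members of a fixed family $\mathcal F$ of $[0,\Lambda]$-valued functions, with $\log|\mathcal F|=O_d(\Lambda)$.

Rounding the tables of $P$ gives $Q^*\in\mathcal Q$ with $Q^*\ge(1-2\gamma)^nP\ge e^{-1/m}P$ pointwise. Let $Q$ maximize the likelihood over $\mathcal Q$. Write $f=\log(P/Q)$, and let $\hat P$ be the empirical distribution. Then $\mathbb E_{\hat P}f\le1/m$.

Put
$$g=\log\frac{2P}{P+Q},\qquad\rho^2=\sum_x\Big(\sqrt{P(x)}-\sqrt{(P(x)+Q(x))/2}\Big)^2 .$$
For a fixed member of $\mathcal Q$ we have $\mathbb E_Pe^{-g/2}=1-\rho^2/2$. Markov's inequality and a union bound give, with probability at least $0.95$,
$$\mathbb E_{\hat P}\,g\ge\rho^2-\frac{2\log(20|\mathcal Q|)}m .$$
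Since $2g\le\min(f,2)$, we have $f-2g\ge(f-2)_+$. Therefore
$$\rho^2+\mathbb E_{\hat P}(f-2)_+=O_d(n\Lambda/m).\tag{5}$$

Next fix a threshold $T\in\{4,8,16,\dots\}$ with $T\le n\Lambda$, and let $J=\lceil2n^2\Lambda^3/T^2\rceil$. Define $\tilde f$ by replacing $-\log Q$ in $f$ with $n$ times the average of $J$ randomly sampled summands. By Hoeffding's inequality, at each point $|\tilde f-f|>T/2$ with probability at most $1/(2m)$. So for some choice of summands, this inequality holds only on a set of $(P+\hat P)$-measure at most $1/m$. If $J\ge n$, take $\tilde f=f$ instead.

The event $\{\tilde f>3T/2\}$ belongs to a fixed family of at most $|\mathcal F|^{\min(J,n)}$ events. Any fixed event $\mathcal E$ satisfies $\mathbb E\,e^{-m\hat P(\mathcal E)}\le e^{-mP(\mathcal E)/2}$. Another union bound shows that, with probability at least $0.95$, for all thresholds $T$,
$$P(f>2T)\le2\hat P(f>T)+O_d\big(\min(J,n)\Lambda/m\big).\tag{6}$$

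Finally, write $\mathrm{KL}(P\|Q)=\sum_x(P\log(P/Q)-P+Q)$. The terms with $P\le e^8Q$ sum to $O(\rho^2)$. The others sum to at most $\sum_T4T\,P(f>2T)$. We have
$$\sum_TT\,\mathbf 1\{f>T\}\le4(f-2)_+,\qquad\sum_TT\min(J,n)=O(n^{3/2}\Lambda^{3/2}).$$
Combining these with (5) and (6) proves the theorem. ∎

**Corollary 1.** *For every $d\ge2$ and every fixed $\varepsilon\in(0,\varepsilon_d]$,*
$$\lim_{n\to\infty}\frac{\log m_d(n,\varepsilon)}{\log n}=\frac32 .$$

*Proof.* Combine Theorems 2 and 3, using $\mathcal B_{n,2}\subseteq\mathcal B_{n,d}$. The same combination gives Theorem 1. ∎

## 5 Conclusion

The exponent of $n$ in the sample complexity of proper KL learning is $1$ for in-degree one and $3/2$ for every larger constant in-degree. The extra cost comes from committing to a single graph, since mixtures avoid it. It remains open whether the factor $n^{o(1)}$ in our lower bound can be made polylogarithmic, and whether the separation persists when all conditional probabilities are bounded away from $0$ and $1$.

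## A Proof of Lemma 1

Let $w_1,\dots,w_{25r}$ be independent uniform vectors in $\{\pm1\}^r$. For a unit vector $u$, Khintchine's inequality gives $\mathbb E|\langle w_j,u\rangle|\ge1/2$. By symmetrization and contraction [16],
$$\mathbb E\sup_{\|u\|_2=1}\sum_j\big(\mathbb E|\langle w_j,u\rangle|-|\langle w_j,u\rangle|\big)\le2\,\mathbb E\Big\|\sum_jw_j\Big\|_2\le10r .$$
So some matrix $W_r\in\{\pm1\}^{r\times25r}$ has $\|W_r^\top u\|_1\ge r$ for all unit $u$. By duality, $W_r[-1,1]^{25r}$ contains the Euclidean ball of radius $r$, and hence the cube $[-\sqrt r,\sqrt r]^r$.

Let $M=\lceil5\sqrt{\log(4k)}\rceil$ and $r\le k$. Any $y\in\mathbb Z^r$ with $\|y\|_\infty\le M\sqrt r$ equals $W_rx$ for some $x\in[-M,M]^{25r}$. Round the coordinates of $x$ to adjacent integers, independently and without bias. By Hoeffding's inequality, each coordinate of the residual exceeds $M\sqrt{r/2}$ in absolute value with probability at most $2e^{-M^2/25}\le1/(2k)$. Some rounding therefore leaves an integer residual with $\ell_\infty$ norm at most $M\sqrt{r/2}$.

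Start from $y=\sqrt k\,(2b-\mathbf 1)$ and $r=k$. Split the residual into two halves and repeat on each half. At $r=1$ the residual is an integer in $[-M,M]$, which we represent with one unit column. We obtain a fixed matrix $W\in\{0,\pm1\}^{k\times q}$ with $q=O(k\log k)$ such that, for every $b$,
$$\sqrt k\,(2b-\mathbf 1)=Wx\quad\text{for some }x\in\{-M,\dots,M\}^q .$$

For each $j\in[q]$, let $\mathrm{enc}(b)$ contain three blocks of $2M$ bits, with $M+x_j$, $M-x_j$ and $M$ ones. Let $J_a$ take the first, second or third block according as $W_{aj}$ is $1$, $-1$ or $0$. With $\kappa=2Mq$, the number of ones in $J_a$ is $\kappa/2+\sqrt k(2b_a-1)$, as required. ∎

## B Proof of Lemma 2

**Parameters.** Let $h$ be a large power of two, to be fixed at the end. Let $\mathbb F$ be the field with $2\mu h$ elements, each written as $\sigma=\log_2|\mathbb F|$ bits in a basis over $\mathbb F_2$. Fix $H\subset\mathbb F$ of size $h$, and put
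$$K=H^\mu\subset X=\mathbb F^\mu,\qquad k=h^\mu,\qquad\Delta=\mu(h-1).$$
Apply Lemma 1 with index set $K$. Let $R=(\kappa+\tau)/2$ and $C=K^L$. Below, constants may depend on $d,\mu,h$, but not on $L$.

Since $2\Delta\le|\mathbb F|-2$ and the characteristic is two, every polynomial $g$ of degree at most $2\Delta$ satisfies
$$\sum_{s\in\mathbb F^*}g(s)=g(0).\tag{7}$$
Fix pairwise non-proportional nonzero vectors $\delta_1,\dots,\delta_\tau\in X$. They exist because $|\mathbb F|^{\mu-1}\ge\tau$.

**Wires and junctions.** Define arrays $A_i:K^i\times[3\kappa]^{L-i}\to\{0,1\}$ by $A_L=b$ and
$$A_{i-1}(c_{<i},\,\cdot\,,j_{>i})=\mathrm{enc}\big(A_i(c_{<i},\,\cdot\,,j_{>i})\big).$$

Fix a context $(c,e)$. For $0\le i\le L$, a *wire* of level $i$ is a tuple $(\rho_{\le i};j_{>i})$ with $\rho_l\in[\tau]$ and $j_l\in J_{c_l}$. Its *label* is $A_i(c_{\le i},j_{>i})\oplus e$. The elements of $[3\kappa]^L$ are called *leaves*. A leaf is *active* if it is a wire of level $0$, which depends only on $c$.

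For $1\le i\le L$, a *junction* of level $i$ is a tuple $(\rho_{<i};j_{>i})$ with entries in the same sets. It has $2R$ ports. They hold the $\kappa$ *lower* wires obtained by inserting $j_i$ and the $\tau$ *upper* wires obtained by inserting $\rho_i$.

Say that a junction *owns* its lower wires of label $0$ and its upper wires of label $1$. By Lemma 1, it owns exactly $R$ wires. Each wire of level $1,\dots,L-1$ has exactly one owner. Let $n_J$ count the junctions, $n_W$ the wires of level below $L$, and $n_1$ the active leaves of label $1$. Then
$$Rn_J+n_1=n_W+\tau^L(b_c\oplus e).\tag{8}$$

**Tables and cells.** A *type* is a tuple $\nu=(i,a,e',j)$ with $i\in[L]$, $a\in K$, $e'\in\{0,1\}$ and $j\in[3\kappa]^{L-i}$. For $x\in K^{i-1}$, let $E_\nu(x)$ be the diagonal $2R\times2R$ matrix that records ownership. Its first $\kappa$ diagonal entries are $1\oplus A_{i-1}(x,j',j)\oplus e'$ for $j'\in J_a$. Its last $\tau$ diagonal entries are $A_i(x,a,j)\oplus e'$. Let $U_\nu(x)$ consist of its $R$ nonzero rows, so that $U_\nu^\top U_\nu=E_\nu$ on $K^{i-1}$.

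Extend $E_\nu$ and $U_\nu$ to $X^{i-1}$ by the unique polynomials of degree less than $h$ in each field coordinate. Put $M_{\nu,0}=U_\nu^\top U_\nu$. For $1\le l<i$, obtain $M_{\nu,l}$ from $M_{\nu,l-1}$ by restricting the $l$-th argument to $K$ and extending again in the same way.

In each argument $x_l\in X$, the matrices $U_\nu,E_\nu$ have total degree at most $\Delta$, and the matrices $M_{\nu,\cdot}$ have total degree at most $2\Delta$. Furthermore,
$$M_{\nu,l}(x)=M_{\nu,l-1}(x)\ \text{ whenever }x_l\in K,\qquad M_{\nu,i-1}=E_\nu.\tag{9}$$

A *cell* is a pair $(\nu,x)$ with $x\in X^{i-1}$. The junction $(\rho_{<i};j_{>i})$ has type $(i,c_i,e,j_{>i})$. It *occupies* the cells of this type at the points
$$x(s)=(c_l+s_l\delta_{\rho_l})_{l<i},\qquad s\in(\mathbb F^*)^{i-1}.$$
Distinct junctions occupy disjoint sets of cells.

**Boxes.** A *box* is associated with a binary matrix $B$ of bounded size, which depends on $b$ but not on the context. Linear maps over $\mathbb F$ are viewed as binary matrices. For each entry $(p,q)$, the box has a group $\{x^0_{pq},x^1_{pq}\}$. Both members are always live, and the source is $x_{pq}^{B_{pq}}$.

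The box has *input* $z$ if $x^1_{pq}=x^0_{pq}+z_q$ for all $p,q$. Its *output* $y$ and *pad* $\pi$ are given by $y_p=\sum_qx^0_{pq}$ and $\pi_p=\sum_qx_{pq}^{B_{pq}}$. Thus
$$y+\pi=Bz.\tag{10}$$
The pad can be computed from the sources. It depends on $b$, and we never store it as a variable.

Each cell $(\nu,x)$ of level $i$ has a box $*$ for the map $U_\nu(x)$. It also has boxes $l=0,\dots,i-1$ for the maps
$$(\alpha,v)\mapsto M_{\nu,l}(x)\alpha+U_\nu(x)^\top v .$$
For each leaf $j$ and bit $e'$, there is a box for multiplication by $A_0(j)\oplus e'$ on $\mathbb F$.

**The intended law.** For the context $(c,e)$, we specify all group variables as functions of a uniform *seed*, without reference to $b$. The seed consists of:

- an element $\alpha_\omega\in\mathbb F$ for each wire $\omega$ of level below $L$ (wires of level $L$ have $\alpha_\omega=0$);
- for each junction of level $i$, a polynomial $v:\mathbb F^{i-1}\to\mathbb F^R$ of degree at most $\Delta$ in each variable, with $v(0)=0$;
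- all the box variables $x^0_{pq}$;
- all the dummy bits introduced below.

For a junction, let $\alpha\in\mathbb F^{2R}$ list the elements on its wires. Let $v^{(l)}(s)$ be $v(s)$ with its first $l$ arguments set to zero. At the cell $x(s)$, box $*$ has input $\alpha$, and box $l$ has input $(\alpha,v^{(l)}(s))$. Write $y^*_s,y^l_s$ for their outputs and $\pi^*_s,\pi^l_s$ for their pads, and set
$$\beta_s=y_s^*+v(s).$$
For an active leaf $j$, the box $(j,e)$ has input $\alpha_j$, output $y_j$ and pad $\pi_j$. Every other box has input zero.

There are two more kinds of group. Each such group comes with $d+1$ *dummy bits* of its own, which are always-live singleton groups.

- *Guesses.* Fix $\Sigma\subset\mathbb F^*$ of size $\Delta+1$. For each junction, each $s\in\Sigma^{i-1}$ and each bit of $\beta_s$, there is an always-live singleton. It equals that bit plus the sum of its dummies. We index junctions independently of $c$, by replacing each $j_l$ with its rank in $J_{c_l}$.
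- *Switches.* For each leaf $j$ and each of the $\sigma$ bit positions, there is a group $\{o^0,o^1\}$ with source $o^{1\oplus A_0(j)}$. If $j$ is active, then $o^e$ is live and equals that bit of $y_j$ plus the sum of the dummies. All other switch variables are zero and not live.

The source of a switch is thus live exactly when its leaf is active and has label $1$.

**Local identities.** Consider a junction of level $i$ and type $\nu$. By (10),
$$\beta_s+\pi^*_s=U_\nu(x(s))\alpha+v(s),\tag{11}$$
$$y^0_s+\pi^0_s=U_\nu(x(s))^\top(\beta_s+\pi^*_s).\tag{12}$$

For $1\le l<i$, and with all coordinates of $s$ except $s_l$ fixed,
$$\sum_{s_l\in\mathbb F^*}(y^{l-1}_s+y^l_s)=\sum_{s_l\in\mathbb F^*}(\pi^{l-1}_s+\pi^l_s).\tag{13}$$
Indeed, the two summands differ by
$$(M_{\nu,l-1}+M_{\nu,l})(x(s))\,\alpha+U_\nu(x(s))^\top\big(v^{(l-1)}(s)+v^{(l)}(s)\big).$$
This has degree at most $2\Delta$ in $s_l$ and vanishes at $s_l=0$ by (9), so (7) applies.

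Now let $\omega$ be a wire of level $1\le i<L$. It is port $p$ of a junction of level $i$ and type $\nu$, and port $p'$ of a junction of level $i+1$ and type $\nu'$. We mark the outputs and pads of the second junction with bars. The identity
$$E_\nu(x)_{pp}+E_{\nu'}(x,c_i)_{p'p'}=1$$
holds on $K^{i-1}$, and hence on $X^{i-1}$ by uniqueness of the extension. Since $v(0)=0$, equations (7), (9) and (10) give, for every $s\in(\mathbb F^*)^{i-1}$,
$$\alpha_\omega+(y_s^{i-1})_p+\sum_{s_i\in\mathbb F^*}(\bar y^{\,i}_{s,s_i})_{p'}=(\pi_s^{i-1})_p+\sum_{s_i\in\mathbb F^*}(\bar\pi^{\,i}_{s,s_i})_{p'}.\tag{14}$$

Likewise, an active leaf $j$ is port $p'$ of a junction of level $1$, which occupies a single cell. There we have
$$\alpha_j+y_j+(\bar y^0)_{p'}=\pi_j+(\bar\pi^0)_{p'}.\tag{15}$$

**The programs.** The program $\Pi_b$ uses two kinds of steps. A *private* step applies a function depending on $b$ to a bounded number of variables. A *public* step is a fixed circuit, whose gates are variables and which reads no box or switch variables.

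1. *(Private.)* Compute the left sides of (13), (14) and (15) from the pads. For each junction and each axis-parallel line in $(\mathbb F^*)^{i-1}$, compute the syndrome of $(\beta_s)$ on that line with respect to the code of polynomials of degree at most $\Delta$. By (11), it equals the syndrome of $(\pi^*_s)$. For each active leaf, compute $y_j$. It equals $\pi_j$ if the label is $0$, and otherwise it is read from the switch sources and their dummies.
2. *(Public.)* Read $\beta_s$ for $s\in\Sigma^{i-1}$ from the guesses and their dummies. A word on a line is determined by its syndrome and its values on $\Sigma$. Extend one coordinate at a time to obtain every $\beta_s$.
3. *(Private.)* Compute every $y^0_s$ by (12).
4. *(Public.)* Compute $\sum_sy_s^{i-1}$ for each junction by adding all its quantities (13) to $\sum_sy^0_s$. Sum (14) over $s$. The number of terms is odd, so this gives $\alpha_\omega$. For leaves, use (15).
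5. *(Private.)* Compute every $v(s)$ by (11).
6. *(Public.)* Interpolate each $v$. Compute the inputs of all boxes and the intended values of all switch variables.
7. *(Private.)* Set the remaining member of each two-variable group.

Every value stored by these steps is a function of the context and the seed alone. Although $b$ affects how the value is computed, it does not affect the result.

To make the wiring independent of the context, we install each private step at every position where it occurs in some context. In steps 1, 3 and 5, it reads an enabling bit computed from the context, and writes zero when disabled.

A step on a line is determined by one of its cells together with $l,c_l,\rho_l$. A step for (14) is determined by its lower cell together with $c_{i+1},\rho_i$. A step at a leaf is determined by the leaf together with $e,c_1$. So there are $O(L)$ positions per cell or leaf. The neighbourhood of a private step includes both members of each group that it reads. The locality $w$ is therefore a constant.

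**Property (G1).** Given the intended values of the live sources, the program reproduces the intended values of all variables, and thereby recovers the seed. Hence the map from the seed to the live sources is injective.

Box groups and dummies contribute equally to the seed length and to the number of live sources. A junction of level $i$ has $\sigma R(\Delta+1)^{i-1}$ guesses, while its polynomial $v$ has $\sigma R\big((\Delta+1)^{i-1}-1\big)$ bits. By (8),
$$\#\{\text{live sources}\}-(\text{seed length})=\sigma(Rn_J+n_1-n_W)=\sigma\tau^L(b_c\oplus e).\tag{16}$$
If $b_c=e$, the injection is therefore a bijection. Uniform live sources then produce exactly the intended law, which does not depend on $b$.

**Property (G2).** A guess or a switch, together with its dummies, forms a bundle of $d+2$ groups. Given the part of the seed outside this bundle, its live variables are uniform subject to at most one parity constraint. That constraint involves all $d+2$ groups.

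So within any $d+1$ groups, the live variables that belong to bundles are independent, uniform, and independent of all boxes. Each box group has the form $(x^0,x^0+z_q)$, where $x^0$ is its own seed bit, independent of all box inputs. The required invariance follows in both cases.

**Property (G3).** The sum $\ell_{c,0}+\ell_{c,1}$ does not depend on the chosen variables. A switch contributes $1$ if its leaf is active and $0$ otherwise, and every other group contributes $2$. We may therefore evaluate the sum at the sources of any $\Pi_b$. By (16), it exceeds the sum of the two seed lengths by $\sigma\tau^L\ge\sqrt N$. The entropy of $R_{c,e}$ is at most its seed length.

**Size.** Let $k_1=\max(3\kappa,|X|)$. There are $O(Lk_1^L)$ cells, leaves, junctions and wires. Each enabling or liveness bit is a conjunction of $O(L)$ conditions on single coordinates of the context. So the groups, the private steps and these bits use $k_1^LL^{O(1)}$ variables.

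The public steps apply to each junction a fixed linear map with $O(L|\mathbb F|^L)$ inputs and outputs, and they take a sum of $O(|\mathbb F|^L)$ terms for each wire. They also move data between lists indexed by junctions or wires and lists indexed by cells or leaves.

Each address is computed from the context, one coordinate at a time, with $L^{O(1)}$ gates. To perform $T$ such moves, sort the data and the requests together by address, copy values between records with the same address, and sort back. Sorting networks [3] do this with $T\log^{O(1)}T$ gates.

The total size is thus at most $(k_1|\mathbb F|^2)^LL^{O(1)}$. We have $|X|=(2\mu)^\mu k$ and $|\mathbb F|=2\mu k^{1/\mu}$, so
$$k_1|\mathbb F|^2=O_\mu\big(k^{1+2/\mu}\log^{3/2}k\big).$$
Fix $h$ so large that this is less than $k^{1+3/\mu}$. The size is then at most $N^{1+3/\mu}$ for all large $L$. ∎
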